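# A Fourth-Root Law for Reaching Tasks on the Burgers Equation with Smooth Actuators and Small Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an under-actuated field can be steered with control energy $E$ in time $T\le1$. The system is the Burgers equation with viscosity $\nu\le1$ and zero initial and Dirichlet data. The actuator profiles have smooth odd periodic extensions, and the error is the worst terminal error over a $C^s$ ball of targets on an interior interval. Up to arbitrarily small powers of $E$, we prove that this error is at least of order $(1+ET^3)^{-s/4}$, for any number of actuators and uniformly in the viscosity. We construct eight fixed actuators that attain the bound whenever $E\nu^2T^5\le1$. For $T=1$ and small viscosity, this determines what can be gained by annealing the terminal weight ratio $W$ in Spatio-Temporal Differential Dynamic Programming: the best worst-case cost grows with exponent $2/(s+2)$. For fixed viscosity and horizon, we place the best error exponent between $s/10$ and $s/7$, and we do not close that gap.

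## 1 Introduction

A field governed by a partial differential equation (PDE) has infinitely many degrees of freedom, but it is usually driven by a few broad actuators. Fine features of a desired state must then be produced by the dynamics. The effort that this requires limits every control algorithm.

Evans, So, Kendall, Liu and Theodorou [1] meet this limit when they apply Spatio-Temporal Differential Dynamic Programming (STDDP) to reaching tasks for the heat and Burgers equations. Their Burgers task has five actuators. They reduce its error by annealing the ratio of state weight to control weight from $25$ to $4.8\times10^6$, and they observe that annealing makes arbitrary ratios available. This leaves open how much accuracy a larger ratio can buy, and whether more actuators or a better optimizer would change the rate.

The controllability literature explains why an improvement is possible. The method of Agrachev and Sarychev [2] shows that the two profiles $\sin x$ and $\sin 2x$ make the Burgers equation approximately controllable [3]. Recent extensions treat compact manifolds [4] and localized forces [5]. Bounds on the cost of approximate controllability are known for linear and semilinear heat equations when the control is an arbitrary function on an open set [6, 7]. We know of no earlier work that determines the exponent of the cost for a nonlinear equation with finitely many smooth actuators.

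The closest work on lower bounds is that of Shirikyan [8], who compares metric entropies to show that a finite-dimensional force cannot control the Euler equations exactly. We borrow this idea, but we need the sharp dependence of the entropy on the control energy. The sharp entropy estimates for conservation laws in [9, 10] concern arbitrary bounded initial data and do not give this dependence.

This manuscript shows that, when the viscosity or the horizon is small, energy $E$ controls about $(ET^3)^{1/4}$ degrees of freedom. For the lower bound on the error, we cut the horizon into that many intervals and show that on each one the solution operator is encoded by a single smooth function. The estimate behind this is a parabolic analogue of Fujiwara's short-time analysis of Schrödinger propagators [11], and the partition is that of Birman and Solomyak [12]. For the upper bound, we expand around a large nominal trajectory, as in Coron's return method [13] and its uses in [14, 15]. Our nominal flow has a short fast section, in which a smooth actuator behaves like a point source.

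## 2 Preliminaries and Problem Statement

Let $D=(0,\pi)$, let $D_{\rm des}\subset D$ be a compact interval of positive length, and let $\nu,T\in(0,1]$. The system is

$$
h_t+hh_x=\nu h_{xx}+\mathbf m(x)^\top U(t),\qquad h(t,0)=h(t,\pi)=0,\qquad h(0,\cdot)=0. \tag{1}
$$

**Assumption 1.** The odd $2\pi$-periodic extension of the actuator vector $\mathbf m$ is $C^\infty$.

Smooth profiles with compact support in $D$ satisfy this assumption, as do sine polynomials. Fix numbers $M_k\ge1$ that bound the Euclidean norm of the $k$-th derivative of $\int_0^x\mathbf m$.

For $U\in L^2$, equation (1) has a unique solution $h_U$, and $h_U(T)\in L^2(D)$ depends continuously on $U$ [3, Theorem 1.1 and Remark 1.2]. We also use the maximum principle and the $L^1$ contraction. For smooth solutions with zero data and forces $f,\tilde f$, these read

$$
\|h(t)\|_\infty\le\int_0^t\|f\|_\infty,\qquad \|h(t)-\tilde h(t)\|_{L^1}\le\int_0^t\|f-\tilde f\|_{L^1}. \tag{2}
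$$

For an integer $s\ge1$, let $\mathcal B_s$ be the unit ball of $C^s(D_{\rm des})$. The *reaching error* at energy $E\ge1$ is

$$
e_s(E):=\sup_{y\in\mathcal B_s}\ \inf_{\|U\|_{L^2}^2\le E}\|h_U(T)-y\|_{L^2(D_{\rm des})}.
$$

By continuity, we may restrict the infimum to smooth controls, and we do so. Our bounds involve the two resolutions

$$
N_+:=\min\big\{(ET^3)^{1/4},\,(E/\nu^3)^{1/7}\big\},\qquad
N_-:=\min\big\{(ET^3)^{1/4},\,(E/\nu^3)^{1/10}\big\}.
$$

Both equal $(ET^3)^{1/4}$ when $E\nu^2T^5\le1$.

Constants $c,C,C_k$ may depend on $D_{\rm des}$, on the $M_k$, and on fixed exponents such as $s$ and $\eta$. They never depend on $\nu$, $T$, $E$ or the target. The number of actuators enters only through the $M_k$.

Extend (1) oddly and periodically, and put $F(t,x)=U(t)^\top\int_0^x\mathbf m$. Then $h=H_x$, where the periodic *potential* $H$ solves

$$
H_t+\tfrac12H_x^2=\nu H_{xx}+F,\qquad H(0,\cdot)=0. \tag{3}
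$$

We have $|\partial_x^kF|\le M_k|U(t)|$. If $\|U\|^2\le E$, the maximum principle gives $|H|+|H_x|\le C\sqrt E$.

## 3 Short-Time Expansion of the Propagator

Call a time interval $I$ *short* for $U$ if

$$
M_2\,|I|\int_I|U|\,dt\le\tfrac12 .
$$

Let $p_t(z)=(4\pi\nu t)^{-1/2}e^{-z^2/4\nu t}$. The solution itself may contain steep shocks. The next lemma shows that its propagator over a short interval is nevertheless described by a smooth function, with bounds that are uniform in $\nu$.

**Lemma 3.1.** *Let $I=[t_0,t_0+\tau]$ be short, and put $\beta=\int_I|U|$. There is a smooth function $G_I(\xi,z)$, $2\pi$-periodic in $\xi$, such that $H(t_0+\tau)=S_IH(t_0)$, where*

$$
(S_IH)(x):=-2\nu\log\int_{\mathbb R}p_\tau(z)\exp\Big(-\frac{G_I(x-z,z)+H(x-z)}{2\nu}\Big)dz. \tag{4}
$$

*On $\mathbb R^2$ we have $|G_I|\le M_0\beta$. The derivatives of $G_I$ of order $k$ are bounded by $C_k\beta$, and those of order two are bounded by $1/\tau$.*

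*Proof.* Shift time so that $t_0=0$. The Cole–Hopf function $\psi=e^{-H/2\nu}$ solves $\psi_t=\nu\psi_{xx}-F\psi/2\nu$. By the Feynman–Kac formula, the fundamental solution from $\xi$ to $\xi+z$ is $p_t(z)e^{-G/2\nu}$, where

$$
e^{-G(t,\xi,z)/2\nu}=\mathbb E\exp\Big(-\frac t{2\nu}\int_0^1F\big(tr,\ \xi+rz+\sqrt{2\nu t}\,B_r\big)\,dr\Big)
$$

and $B$ is a standard Brownian bridge. Setting $G_I=G(\tau,\cdot,\cdot)$ gives (4) and $|G_I|\le M_0\beta$.

Let $g_k(t)$ be the largest supremum norm of a $(\xi,z)$-derivative of $G$ of order $k$. For fixed $\nu$ and $U$, the formula shows that $g_k$ is bounded and that $g_k(t)\to0$ as $t\to0$. Substituting the fundamental solution into the equation for $\psi$ gives

$$
G_t+\frac zt\,G_z+\tfrac12G_z^2=\nu G_{zz}+F(t,\xi+z).
$$

Apply $\partial=\partial_\xi^i\partial_z^j$ with $k=i+j\ge1$. Then

$$
\Big(\partial_t+\big(\tfrac zt+G_z\big)\partial_z-\nu\partial_z^2+\tfrac jt\Big)\partial G=\partial_x^kF-\Gamma,
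\qquad
|\Gamma|\le\frac12\sum_{l=1}^{k-1}\binom kl g_{l+1}\,g_{k-l+1}.
$$

The coefficient $j/t$ is nonnegative. On $[t',t]$ with $t'>0$ the drift grows at most linearly, so the maximum principle for bounded solutions applies. Letting $t'\to0$ yields

$$
g_k(t)\le M_k\beta+\frac12\sum_{l=1}^{k-1}\binom kl\int_0^tg_{l+1}\,g_{k-l+1}. \tag{5}
$$

For $k=1$ the sum is empty. For $k=2$, inequality (5) is $g_2\le M_2\beta+\int_0^tg_2^2$, and therefore

$$
g_2\le\frac{M_2\beta}{1-M_2\beta\tau}\le2M_2\beta\le\frac1\tau .
$$

For $k\ge3$, the terms $l=1$ and $l=k-1$ contribute at most $(k/\tau)\int_0^tg_k$. By induction, the other terms contribute at most $C\tau\beta^2\le C\beta$. Gronwall's inequality gives $g_k\le C_k\beta$. ∎

The operator $S_I$ preserves order and commutes with the addition of constants. It is therefore nonexpansive in the supremum norm. Only a bounded part of $G_I$ matters for its action.

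**Lemma 3.2.** *For $0<\rho\le1$ there is an integer $L\le C(1+\log(1/\rho))$ with the following property. Suppose that $I$ is short for two controls, and that $|G_I-\tilde G_I|\le\rho$ for $|z|\le(2L+1)\pi$. Then $\|S_IH-\tilde S_IH\|_\infty\le3\rho$ for every continuous $2\pi$-periodic $H$.*

*Proof.* Choose $L\ge\sqrt{M_0}$ such that $\sum_{|j|>L}e^{-j^2}\le\rho/2$. For $|z|\le\pi$ and $|j|\ge2$ we have $(z+2\pi j)^2-z^2\ge2\pi^2j^2$. Moreover $H$ is periodic, $|G_I|\le M_0/\tau$, and $\nu\tau\le1$. For $|j|>L$, the ratio of the integrand of (4) at $z+2\pi j$ to its value at $z$ is thus at most

$$
\exp\Big(\frac{M_0-\pi^2j^2/2}{\nu\tau}\Big)\le e^{-j^2}.
$$

Restricting the integral to $|z|\le(2L+1)\pi$ therefore changes $S_IH$ by at most $\rho$, and the same holds for $\tilde S_IH$. The two restricted expressions differ by at most $\rho$. ∎

## 4 Entropy of the Reachable Set

We say that a family of functions has *$\rho$-entropy at most $X$* if it splits into at most $e^X$ classes of diameter at most $\rho$ in the supremum norm. By a theorem of Kolmogorov and Tikhomirov [16], the ball of radius $B\ge\rho$ in $C^r([0,1]^d)$ has $\rho$-entropy at most

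$$
C_{r,d}\,(B/\rho)^{d/r}. \tag{6}
$$

We use the following form of the partition lemma of [12], once in space and once in time. Here $3I$ denotes the concentric triple of $I$.

**Lemma 4.1.** *Let $\mu$ be a finite measure on $\mathbb R$ without atoms, and let $\varepsilon>0$. Starting from an interval of length $\ell$, repeatedly bisect every interval $I$ with $|I|\mu(3I)>\varepsilon$. The process ends with at most $1+7\sqrt{\ell\mu(\mathbb R)/\varepsilon}$ intervals. Bisection can produce at most $4^n$ partitions with at most $n$ intervals.*

*Proof.* See Supplementary Section S1. ∎

The next lemma measures how much of the past survives one short interval.

**Lemma 4.2.** *Fix an interval $I\subset[0,T]$ of length $\tau$. Consider the controls with $\|U\|^2\le E$ for which $I$ is short. For $0<\rho\le1$ and every integer $r\ge1$, their potentials at the right endpoint of $I$ have $\rho$-entropy at most $C_r(\nu\tau)^{-1/2}(\sqrt E/\rho)^{1/r}$.*

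*Proof.* Let $H$ be such a potential. By (4), there is a positive measure $\lambda$ such that

$$
e^{-H(x)/2\nu}=\int e^{-\Phi(x,\xi)/2\nu}\,d\lambda(\xi),\qquad \Phi=\frac{(x-\xi)^2}{2\tau}+G_I(\xi,x-\xi).
$$

Lemma 3.1 gives $\Phi_{xx}\le2/\tau$, and $|\partial_x^k\Phi|\le C_k/\tau$ for $k\ge2$. Let $\mathbb E_x$ denote expectation under the probability measure proportional to $e^{-\Phi(x,\cdot)/2\nu}d\lambda$. Then

$$
H''=\mathbb E_x\Phi_{xx}-\frac{\operatorname{Var}_x(\Phi_x)}{2\nu}\le\frac2\tau .
$$

Hence the measure $d\mu=(4/\tau-H'')\,dx$ on $[-2\pi,4\pi]$ has density at least $\max\{2/\tau,|H''|\}$. Its mass is $24\pi/\tau$. Lemma 4.1 with $\varepsilon=\nu$ cuts $[0,2\pi]$ into at most $n=C(\nu\tau)^{-1/2}$ cells.

Let $J$ be a cell, let $\ell=|J|$, and let $x\in J$. The inequality $\ell\mu(3J)\le\nu$ implies $\ell^2\le\nu\tau\le1$. For $|\theta|\le1$ it also implies

$$
Z(\theta):=\exp\Big(-\frac{H(x+\ell\theta)-H(x)-\ell\theta H'(x)}{2\nu}\Big)\le e^{1/2}.
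$$

Taylor expansion of $\Phi$ gives

$$
Z(\theta)=\mathbb E_x\,e^{\theta P(\xi)+Q(\theta,\xi)},\qquad P=\frac{\ell\,\big(H'(x)-\Phi_x(x,\xi)\big)}{2\nu}.
$$

The remainder $Q$ and each of its $\theta$-derivatives are bounded by $C_k\ell^2/(\nu\tau)\le C_k$.

Taking $\theta=\pm1$ shows that $\mathbb E_xe^{|P|}\le C$. Each moment of $P$ is therefore bounded, and so is each derivative $Z^{(k)}(0)$. Since $Z(0)=1$, the derivatives of $\log Z$ at zero are bounded too. This means that

$$
\ell^k|H^{(k)}(x)|\le C_k\nu\qquad(k\ge2).
$$

After rescaling any cell to unit length, $H$ thus has $C^r$ norm at most $C_r\sqrt E$. We classify $H$ by its partition, with at most $4^n$ choices, and then apply (6) on each cell. ∎

**Proposition 4.1.** *Let $\eta>0$ and $0<\rho\le1$. The terminal potentials $H(T,\cdot)$ of the controls with $\|U\|^2\le E$ have $\rho$-entropy at most $C(1+N_+)(E/\rho)^\eta$.*

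*Proof.* Fix $\tau\le T$. The measure $|U|\,dt$ on $[T-\tau,T]$ has mass at most $\sqrt{\tau E}$. Lemma 4.1 cuts this window into at most

$$
n=C\big(1+(E\tau^3)^{1/4}\big)
$$

short intervals. Put $\rho'=\rho/4n$. Since $n\le CE^{1/4}$, we have $\sqrt E/\rho'\le CE/\rho$.

Classify the controls by their partition. Then classify each $G_I$ to accuracy $\rho'$ on $[0,2\pi]\times[-(2L+1)\pi,(2L+1)\pi]$, with $L$ given by Lemma 3.2 for $\rho'$. By Lemma 3.1 and (6), the logarithm of the number of classes is at most

$$
n\log4+C_r\,nL\,(E/\rho)^{2/r}\le Cn(E/\rho)^\eta,
$$

provided that $r$ is large. Take two controls in one class, and any point $t_*$ of their common partition. Lemma 3.2 and nonexpansiveness give

$$
\|H(T)-\tilde H(T)\|_\infty\le3n\rho'+\|H(t_*)-\tilde H(t_*)\|_\infty. \tag{7}
$$

If $N_+=(ET^3)^{1/4}$, take $\tau=T$ and $t_*=0$. The last term of (7) vanishes, and the claim follows.

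Otherwise $\nu^4ET^7>1$, so we may take $\tau=(\nu^4E)^{-1/7}$. For this choice,

$$
(E\tau^3)^{1/4}=(\nu\tau)^{-1}=N_+ .
$$

Let $t_*$ be the right endpoint of the first longest interval of the partition. That interval has length at least $\tau/n$. Use Lemma 4.2 to refine each class so that the last term of (7) is at most $\rho'$. This adds at most

$$
C\big(n/(\nu\tau)\big)^{1/2}(E/\rho)^\eta\le C(1+N_+)(E/\rho)^\eta
$$

to the logarithm of the number of classes. ∎

## 5 The Lower Bound on the Reaching Error

**Theorem 5.1.** *Let Assumption 1 hold. For every integer $s\ge1$ and every $\eta>0$, there is $c>0$ such that*

$$
e_s(E)\ \ge\ c\,E^{-\eta}\,(1+N_+)^{-s}\qquad\text{for all }\nu,T\in(0,1]\text{ and }E\ge1 .
$$

*Proof.* Divide $D_{\rm des}$ into $N$ equal cells $J_j$. For $\sigma\in\{\pm1\}^N$, place in $J_j$ a rescaled smooth bump of sign $\sigma_j$ and height proportional to $N^{-s}$. This gives targets $y_\sigma\in\mathcal B_s$ with

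$$
\int_{J_j}y_\sigma=\sigma_jc_0N^{-s-1},\qquad 0<c_0\le1 .
$$

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. Greedy selection therefore gives at least $e^{N/8}$ vectors that differ pairwise in at least $N/4$ places.

Suppose that $e_s(E)<c_0N^{-s}/(8\sqrt\pi)$. Then each $y_\sigma$ is within $c_0N^{-s}/8$ of a reachable state $H_\sigma'$ in $L^1(D_{\rm des})$. For two selected vectors,

$$
2N\|H_\sigma-H_{\tilde\sigma}\|_\infty\ \ge\ \sum_j\Big|\int_{J_j}(H_\sigma'-H_{\tilde\sigma}')\Big|\ \ge\ \Big(\frac12-\frac14\Big)c_0N^{-s}.
$$

Apply Proposition 4.1 with $\rho=c_0N^{-s-1}/9$ and an exponent $\eta'$. It gives

$$
N\le C(1+N_+)\,(EN^{s+1})^{\eta'}. \tag{8}
$$

Now take $N=\lceil C_1(1+N_+)E^{\eta/s}\rceil$ with $C_1\ge1$, so that $N\le3C_1E^{1/4+\eta/s}$. For small $\eta'$, depending only on $s$ and $\eta$, the right side of (8) is at most $CC_1^{1/2}(1+N_+)E^{\eta/s}$. Thus (8) fails once $C_1$ is large. For this $N$ we conclude that $e_s(E)\ge cN^{-s}$. ∎

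**Remark 1.** For the heat equation, obtained by deleting $hh_x$ from (1), the terminal potential has $C^r$ norm at most $C_r\sqrt E$. By (6), the same proof then works with $N_+$ replaced by zero. It gives $e_s(E)\ge cE^{-\eta}$ for every $\eta>0$, so an algebraic rate is possible only through the nonlinearity.

## 6 Control Solutions around a Fast Nominal Trajectory

### 6.1 The Actuators and the Nominal Flow

Choose points $0<x_0<x_1<\dots<x_5<\pi$ with $D_{\rm des}\subset(x_4,x_5)$, and choose the following functions:

- $b\in C_c^\infty(D)$, equal to $1$ near $[x_0,x_5]$;
- $\zeta=\exp(1-1/\zeta_0)$, extended by zero, where $\zeta_0\in C_c^\infty(x_0,x_3)$ has values in $[0,1]$ and equals $1$ on $[x_1,x_2]$;
- $m_*\in C_c^\infty(x_1,x_2)$, with integral $1$.

The eight actuators are

$$
b,\quad bb',\quad b'',\quad \zeta,\quad \zeta',\quad \zeta\zeta',\quad \zeta'',\quad m_*. \tag{9}
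$$

Fix $\gamma\in(0,1)$. For a large parameter $N$, put $\delta=N^{-\gamma}$ and $K=N/\delta$. We first work on the time interval $[0,6]$, and we rescale in Section 6.3.

Let $\ell=(x_4-x_3)/2$. Choose $\alpha\in C_c^\infty(0,6)$ with values in $[0,1]$ and equal to $1$ on $[1,6-\ell]$. The nominal trajectory is

$$
\bar h(t,x)=\alpha(t)v(x),\qquad v=b+K\zeta .
$$

It solves the Burgers equation with the force

$$
\bar f=\alpha'(b+K\zeta)+\alpha^2(bb'+K\zeta'+K^2\zeta\zeta')-\nu\alpha(b''+K\zeta''). \tag{10}
$$

The first seven actuators supply this force with controls of size $O(K^2)$. While $\alpha=1$, fluid crosses the support of $m_*$ in time $O(1/K)$. This will allow the eighth actuator to imprint a signal of frequency $N\ll K$.

We write $g\prec\lambda$ if, for all $k\ge0$ and $\theta>0$, every derivative of $g$ of order $k$ is bounded by $C_{k,\theta}\lambda N^{k+\theta}$. These bounds multiply under products, and differentiation replaces $\lambda$ by $N\lambda$. If functions $g_i\prec1$ take values in a fixed compact set, then $\Psi(g_1,g_2,\dots)\prec1$ for any fixed $\Psi$ that is smooth near that set.

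The form of $\zeta$ gives $|\zeta^{(j)}|\le C_{j,\theta}\zeta^{1-\theta}$ for $0<\theta<1$. On $[x_1,x_5]$ we have $v=1+K\zeta$, so $|v^{(j)}|\le C_{j,\theta}K^\theta v$ there. Consequently every derivative of $\kappa:=1/v$ is $O(N^\theta)$ on that interval, for every $\theta>0$.

**Lemma 6.1.** *Consider a fixed strip $\sigma_0\le\sigma\le\sigma_1$, $z\in\mathbb R$, with data prescribed at $\sigma=\sigma_1$. For large $N$ the following hold.*

*(a) Suppose that $a(\sigma,q)$ and each of its derivatives are $O(N^\theta)$ on $|q|\le1/4$, for every $\theta>0$. Let the data $q_1$ have compact support, with $q_1,q_1'\prec\delta$. Then $q_\sigma+a(\sigma,q)q_z=0$ has a unique smooth solution, and $q,q_z,q_\sigma\prec\delta$.*

*(b) Let $\chi$ be a smooth solution of $\chi_\sigma+a(\sigma,z)\chi_z=g$ on a union of characteristic arcs that end at $\sigma=\sigma_1$. If $a\prec1$ and $a_z\prec\delta$, and if $g$ and the data are $\prec\lambda$, then $\chi\prec\lambda$.*

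*Proof.* See Supplementary Section S2. ∎

### 6.2 The Backward Construction of the Control

**Proposition 6.1.** *Fix $p>0$, and suppose that $0<\nu\le\delta N^{-2}$. Let $Y$ be smooth and supported in $[x_4,x_5]$, with $Y',Y''\prec\delta$. For large $N$, there is a smooth control on $[0,6]$ for the actuators (9) such that*

$$
|U(t)|\le CK^2,\qquad \|h_U(6)-Y'\|_{L^2(D)}\le CN^{-p}.
$$

*Proof.* Define

$$
\mathcal P(\varphi)=\varphi_t+\bar h\varphi_x+\tfrac12\varphi_x^2-\nu\varphi_{xx},\qquad
\mathcal R(w)=w_t+(\bar hw)_x+ww_x-\nu w_{xx}.
$$

Then $\mathcal R(\varphi_x)=\partial_x\mathcal P(\varphi)$, and $\bar h+w$ solves the Burgers equation with force $\bar f+\mathcal R(w)$.

Let $\Omega=[0,6]\times[x_1,\pi]$. Let $\Sigma\subset\Omega$ be the region swept by the curves $\dot x=\bar h$ that end in $[x_4,x_5]$ at time $6$. During the last $\ell$ time units these curves lie strictly to the right of $x_3$. While $\alpha=1$, their speed is at least $1$. Since $6-\ell-\pi>1$, we obtain

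$$
\Sigma\subset\{t>1\},\qquad \Sigma\cap\{x\le x_3\}\subset\{1<t<6-\ell\}. \tag{11}
$$

*Step 1: the inviscid solution.* We solve $\varphi^0_t+\bar h\varphi^0_x+\frac12(\varphi_x^0)^2=0$ on $\Omega$, with $\varphi^0(6)=Y$.

For $x\ge x_3$, use the variable $z=x+\int_t^6\alpha$. Solve $q_t+qq_z=0$ with $q(6)=Y'$ by Lemma 6.1(a), and put $\varphi^0=\int_{-\infty}^zq$. The function $q$ has zero integral and is supported in $x_4\le z\le x_5$. Hence this piece of $\varphi^0$ is supported in $\Sigma\cap\{x\ge x_3\}$. There $\bar h=\alpha$, so the equation holds.

For $x_1\le x\le x_3$, use $x$ as the evolution variable. Solve

$$
\hat q_x+\kappa(x)\big(1-2\kappa(x)^2\hat q\big)^{-1/2}\,\hat q_t=0,\qquad \hat q(t,x_3)=\varphi^0_t(t,x_3).
$$

By (11), the data equal $-q-q^2/2$, so Lemma 6.1(a) applies again. Put $\varphi^0=\int_{-\infty}^t\hat q$. Integrating the equation in $t$ gives

$$
\varphi^0_x=\sqrt{v^2-2\hat q}-v=\frac{-2\kappa\hat q}{1+\sqrt{1-2\kappa^2\hat q}}. \tag{12}
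$$

The integral of $\hat q$ over $t$ is conserved and is zero, so this piece is also supported in $\Sigma$. There $\alpha=1$, and (12) implies the required equation.

Near $x_3$ we have $v=1$, and the two pieces agree by uniqueness. Put $w^0=\varphi^0_x$. Lemma 6.1(a), formula (12) and the bounds on $\kappa$ give

$$
w^0\prec\delta,\qquad w^0_x\prec\delta .
$$

*Step 2: viscous corrections.* Let $\mathcal L=\partial_t+(\bar h+w^0)\partial_x$, and suppose that $g\prec\lambda$ is supported in $\Sigma$. Integrating along forward characteristics gives a smooth solution of $\mathcal L\chi=g$ with $\chi(6)=0$. It is supported in $\Sigma$, because the two sides of $\Sigma$ are characteristics of $\mathcal L$.

We claim that $\chi\prec\lambda$. The region $x\ge x_3$ is forward invariant, so Lemma 6.1(b) applies on its intersection with $\Sigma$, in the variables $(t,z)$. For $x\le x_3$ the equation is

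$$
\chi_x+a\chi_t=ag,\qquad a=\kappa(1-2\kappa^2\hat q)^{-1/2}.
$$

Here $a\prec1$ and $a_t\prec\delta$. Lemma 6.1(b), with data at $x_3$, proves the claim.

We now construct functions $\varphi^k$ supported in $\Sigma$ such that

$$
\varphi^k(6)=Y,\qquad \varphi^k-\varphi^0\prec\delta^2N^{-2},\qquad \mathcal P(\varphi^k)\prec\delta^{k+2}N^{-2}.
$$

These conditions hold for $k=0$, since $\mathcal P(\varphi^0)=-\nu w^0_x$. Given $\varphi^k$, solve $\mathcal L\chi=-\mathcal P(\varphi^k)$ as above and set $\varphi^{k+1}=\varphi^k+\chi$. Then

$$
\mathcal P(\varphi^{k+1})=(\varphi^k-\varphi^0)_x\,\chi_x+\tfrac12\chi_x^2-\nu\chi_{xx}\prec\delta^{k+3}N^{-2}.
$$

Fix a large $k$ and put $w=\varphi^k_x$. Then $w\prec1$, $w(6)=Y'$ and $\mathcal R(w)\prec\delta^k$.

*Step 3: generation by one actuator.* The perturbation $w$ enters $\Omega$ through $x=x_1$. We replace this inflow by a source. Let $\vartheta(x)$ rise smoothly from $0$ to $1$, with $\vartheta'$ supported in $(x_1,x_2)$. Put $w_0=\vartheta w$, extended by zero to the left. Then $\mathcal R(w_0)=\vartheta\mathcal R(w)+r_0$, where

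$$
r_0=\bar h\vartheta'w+\vartheta\vartheta'w^2+(\vartheta^2-\vartheta)ww_x-\nu(2\vartheta'w_x+\vartheta''w)\prec K .
$$

By (11), $r_0$ is supported in a compact rectangle $\Pi\subset(1,6-\ell)\times(x_1,x_2)$. We take its spatial side to contain the support of $m_*$. On $\Pi$ we have $\bar h=K+1$.

Suppose inductively that

$$
\mathcal R(w_j)=\vartheta\mathcal R(w)+u_j(t)m_*+r_j,\qquad w_j\prec1,\quad u_j\prec K,\quad r_j\prec K\delta^j, \tag{13}
$$

with $r_j$ supported in $\Pi$. This holds for $j=0$ with $u_0=0$. Define

$$
\bar r(t)=\int r_j\,dx,\qquad \omega=-\frac1{K+1}\int_{x_1}^x(r_j-\bar r\,m_*).
$$

The integrand has zero integral, so $\omega$ is supported in $\Pi$. Also $\omega\prec\delta^j$. Set $w_{j+1}=w_j+\omega$ and $u_{j+1}=u_j+\bar r$. Then (13) holds at level $j+1$, with

$$
r_{j+1}=\omega_t+\big(w_j\omega+\tfrac12\omega^2\big)_x-\nu\omega_{xx}\prec N\delta^j=K\delta^{j+1}.
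$$

*Step 4: comparison with the true solution.* Let $U$ consist of the seven coefficients in (10) together with $u_k$. Then $|U|\le CK^2$.

The function $\bar h+w_k$ has zero initial and boundary data, and it equals $Y'$ at time $6$. It solves (1) up to an additional force of size $O(K^2\delta^k)$. By (2), the difference $h_U(6)-Y'$ is $O(K^2\delta^k)$ in $L^1$ and $O(K^2)$ in $L^\infty$. It is therefore $O(K^2\delta^{k/2})$ in $L^2$, which is $O(N^{-p})$ for large $k$. ∎

### 6.3 The Upper Bound

**Theorem 6.1.** *Use the eight actuators (9), which depend only on $D_{\rm des}$. For every integer $s\ge1$ and every $\eta>0$, there is $C$ such that*

$$
e_s(E)\ \le\ C\,E^{\eta}\,(1+N_-)^{-s}\qquad\text{for all }\nu,T\in(0,1]\text{ and }E\ge1 .
$$

*Proof.* We may assume that $\eta<1$. Let $C_0$ be a large constant. If $N_-\le C_0E^{\eta/s}$, the zero control suffices. Otherwise take $\gamma=\eta/s$, define $N$ by $N^{1+2\gamma}=N_-$, and put

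$$
\tau=\frac\delta6\min\Big\{T,\ \frac1{\nu N^2}\Big\}.
$$

We apply no control before time $T-6\tau$. On the remaining window we divide time by $\tau$ and multiply the state by $\tau$. This gives the same system on $[0,6]$, with viscosity $\nu\tau\le\delta N^{-2}$ and control $\tau^2U$.

Extend $y\in\mathcal B_s$ to $\mathbb R$ with bounded $C^s$ norm. Mollify it at scale $1/N$, using a kernel whose moments of orders $1,\dots,s-1$ vanish. The result $y_N$ satisfies

$$
|y-y_N|\le CN^{-s},\qquad |y_N^{(j+1)}|\le C_jN^j\quad(j\ge0).
$$

Let $Y$ be $\tau\int_{x_4}^xy_N$ multiplied by a fixed cutoff in $C_c^\infty(x_4,x_5)$ that equals $1$ near $D_{\rm des}$. Then $Y',Y''\prec\delta$, and Proposition 6.1 applies. In the original variables, the energy of the resulting control is at most

$$
C\tau^{-3}K^4\le C\delta^{-7}\max\{N^4T^{-3},\ \nu^3N^{10}\}\le C\delta^{-7}(N/N_-)^4E=C\delta E. \tag{14}
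$$

This is at most $E$ if $C_0$ is large.

The error on $D_{\rm des}$ is at most $CN^{-s}+C\tau^{-1}N^{-p}$. By (14), $\tau^{-3}\le CE\le CN^{3s/\eta}$. Taking $p=s+s/\eta$ therefore makes the error $O(N^{-s})$. Finally, $N\le E^{1/4}$ gives

$$
N^{-s}=N^{2\eta}N_-^{-s}\le E^\eta N_-^{-s}. \qquad ∎
$$

**Corollary 6.1.** *For the actuators (9), every $\eta>0$, and all $\nu,T\in(0,1]$ and $E\ge1$ with $E\nu^2T^5\le1$,*

$$
c\,E^{-\eta}(1+ET^3)^{-s/4}\ \le\ e_s(E)\ \le\ C\,E^{\eta}(1+ET^3)^{-s/4}.
$$

*The lower bound holds for all actuators that satisfy Assumption 1, without the condition $E\nu^2T^5\le1$.*

*Proof.* We always have $N_+\le(ET^3)^{1/4}$, and in the stated range $N_-=(ET^3)^{1/4}$. Apply Theorems 5.1 and 6.1. ∎

## 7 Limits of Weight Annealing

Take $T=1$. After division by the control weight, a reaching cost of the kind used in [1] is

$$
J(U;y)=\|U\|_{L^2}^2+W_0\int_0^1\|h_U(t)-y\|^2_{L^2(D_{\rm des})}\,dt+W\|h_U(1)-y\|^2_{L^2(D_{\rm des})}.
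$$

Let $\mathcal V(W)=\sup_{y\in\mathcal B_s}\inf_UJ(U;y)$ be the worst-case optimal cost.

**Corollary 7.1.** *Let $W\ge1$ and $\eta>0$.*

*(a) Under Assumption 1, we have $\mathcal V(W)\ge cW^{2/(s+2)-\eta}$ for all $\nu\in(0,1]$ and $W_0\ge0$.*

*(b) For the actuators (9), with $W_0\le1$ and $\nu\le W^{-1/(s+2)}$, we have $\mathcal V(W)\le CW^{2/(s+2)+\eta}$.*

*(c) In the setting of (b), assign to each target any control of cost at most $2\mathcal V(W)$. The supremum of the terminal errors then lies between $cW^{-s/(2s+4)-\eta}$ and $CW^{-s/(2s+4)+\eta}$.*

*Proof.* Put $E=W^{2/(s+2)}$, so that $WE^{-s/2}=E$, and let $\eta'>0$ be small.

By Theorem 5.1, there is a target for which every control has either energy above $E$ or terminal cost at least $cE^{1-2\eta'}$. This proves (a).

In (b) we have $E\nu^2\le1$. Corollary 6.1 gives, for each target, a control with energy at most $E$ and terminal cost at most $CE^{1+2\eta'}$. Its running cost is $O(E)$ by (2). This proves (b).

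In (c), each squared error is at most $2\mathcal V(W)/W$, which gives the upper bound. Each control has energy at most $CW^{2/(s+2)+\eta'}$ by (b). Theorem 5.1 at this energy gives the lower bound. ∎

## 8 Discussion & Conclusion

In the range $E\nu^2T^5\le1$, we have determined the exponent that links control energy to reaching accuracy for the Burgers equation with smooth actuators. Eight actuators attain it, and further smooth actuators do not improve it. The lower bound concerns the applied control, so it holds for STDDP with any learning rate, regularization or annealing schedule, and for feedback implementations. In the setting of Corollary 7.1(c) with $C^1$ targets, the error exponent is $1/6$. Asymptotically, one more digit of accuracy then costs six decades of the weight ratio.

The bounds are worst-case over targets, and their constants are not explicit. They do not evaluate the particular Burgers run in [1], which has a single target and boundary value one. We also do not claim that STDDP finds the controls of Section 6.

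For fixed $\nu$ and $T$ and $E\to\infty$, our result is not sharp. Up to arbitrarily small powers of $E$, Theorem 5.1 rules out decay faster than $E^{-s/7}$, so viscosity eventually breaks the fourth-root law. Theorem 6.1 attains $E^{-s/10}$ in the same sense. The exponent in this regime remains open.

## Supplementary Information

### S1 Proof of Lemma 4.1

Put $X=3\ell\mu(\mathbb R)/\varepsilon$. The intervals of generation $j$ have length $2^{-j}\ell$, and the measures of their triples sum to at most $3\mu(\mathbb R)$. Hence at most $\min\{2^j,2^{-j}X\}$ of them are bisected. This number is eventually below one, so the process stops.

We sum separately over $2^j\le\sqrt X$ and $2^j>\sqrt X$. Each sum is at most $2\sqrt X$, so there are at most $4\sqrt X$ bisections. Each bisection adds one interval, and $4\sqrt3<7$.

A partition into $k$ intervals corresponds to a full binary tree with $k$ leaves, and there are at most $4^{k-1}$ such trees. Summing over $k\le n$ gives the last claim. ∎

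### S2 Proof of Lemma 6.1

(a) The solution is constant along characteristics, so $|q|\le1/4$ for large $N$. Along a characteristic, the slope $P=q_z$ satisfies $\dot P=-a_qP^2$. We have $|a_q|\,|q_1'|\le CN^{2\theta}\delta$, which tends to zero if $2\theta<\gamma$. Hence $P$ stays within a factor of two of its prescribed value. Characteristics therefore do not cross, and a unique smooth solution exists on the whole strip.

For $j\ge1$, apply $\partial_z^{j+1}$ to the equation. This gives

$$
(\partial_\sigma+a\partial_z)\partial_z^jP=-(j+2)\,a_qP\,\partial_z^jP+\Gamma_j.
$$

Here $\Gamma_j$ is a finite linear combination of products

$$
\partial_q^la\ \prod_{i=0}^l\partial_z^{j_i}P,\qquad l\ge1,\quad \sum_ij_i=j+1-l,\quad j_i<j .
$$

By induction, $|\Gamma_j|\le C\delta N^{j+\theta}$ for every $\theta>0$. The coefficient $a_qP$ is bounded, so Gronwall's inequality gives the same estimate for $\partial_z^jP$.

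Derivatives that involve $\sigma$ follow by induction on their order in $\sigma$, from the identities $q_\sigma=-aP$ and $P_\sigma=-(aP)_z$.

(b) Along a characteristic,

$$
\frac d{d\sigma}\partial_z^j\chi=\partial_z^jg-j\,a_z\,\partial_z^j\chi-\sum_{i=2}^j\binom ji\,\partial_z^ia\ \partial_z^{j+1-i}\chi .
$$

The coefficient $a_z$ is bounded, and $|\partial_z^ia|\le CN^{i-1+\theta}$. Induction on $j$ and Gronwall's inequality give $|\partial_z^j\chi|\le C\lambda N^{j+\theta}$ for every $\theta>0$. The remaining derivatives follow from $\chi_\sigma=g-a\chi_z$, again by induction on their order in $\sigma$. ∎
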